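\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bL}{\bar L}
\newcommand{\ty}{\tilde y}
\newcommand{\hf}{\hat f}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\trn}{\mathsf{t}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Alg}{\texttt{TestThenBag}}

\begin{document}
\title{The Value of Adaptivity in Learning from Aggregate Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
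\maketitle

\begin{abstract}
This work determines how much a learner gains by choosing its aggregation sets (\emph{bags}) adaptively, when the mean response is a smooth function of an unknown low-dimensional representation. With $n$ samples and bags of size at least $k$, we prove that every non-adaptive learner is limited to the nonparametric \emph{estimation} rate for $n/k$ samples, however it curates its bags. We give a two-round algorithm whose cost for the unknown representation is only the faster nonparametric \emph{testing} rate for $n/k$ samples. It attains the rate of learning from individual responses with bags of polynomial size. We then prove a lower bound against any number of rounds that matches this algorithm up to logarithmic factors. The same exponents hold for Gaussian multi-index models of polylogarithmic dimension. Under label differential privacy, one round of noisy bags is no better than local randomization, whereas two rounds can match a trusted curator. We also identify the bag sizes at which privacy has no cost in rate.
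\end{abstract}

\section{Introduction}
\label{sec:intro}

In learning from aggregate responses, the features of the training samples are visible but their responses are not. Samples are placed in disjoint bags, and only the mean response of each bag is released. A minimum bag size $k$ protects the individuals, and noise can be added to the means to obtain label differential privacy (label DP)~\citep{chaudhuri}. For random bags the statistical cost is well understood: in the worst case, a bag is worth about one labeled sample~\citep{busa25,applebaum}.

Javanmard, Fahrbach, and Mirrokni~\citep{priorboost} proposed to escape this cost through \emph{adaptivity}. Their algorithm, \texttt{PriorBoost}, uses the aggregates of earlier rounds to group fresh samples with similar expected responses. In their experiments it reaches the quality of training on individual responses, even with privacy noise. Their theory compares two baggings for one fixed estimator: bags that ignore the data, and bags built from the true model or close to those. This leaves the central questions open. Can adaptivity beat \emph{every} non-adaptive method, including those that curate bags from the features and use any estimator? How large can the bags be before accuracy must suffer? How many rounds are needed? Which bag size is best under label DP?

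We answer these questions for models made of an unknown representation followed by an unknown smooth link. Examples include generalized linear models with an unspecified link, multi-index models, nonparametric variable selection, and networks with a low-dimensional bottleneck.

\subsection{Problem statement}

The samples $(x_i,y_i)$, $i\in[n]$, are i.i.d. The features follow an unknown distribution $\mu$ on a space $\cX$, and
\[
y=f(x)+e,\qquad f:\cX\to[0,1],\qquad \E[\exp(te)\mid x]\le \exp(t^2/2)\quad\text{for all }t\in\R .
\]
This covers binary labels, responses in $[0,1]$, and standard Gaussian noise.

The learner sees all features and may be randomized. In each of $T$ rounds it names a collection of bags $B\subseteq[n]$, based on everything it has seen. Every bag has size at least $k$, and no sample is ever placed in two bags. For each bag the learner receives
\[
S_B=\sum_{i\in B}y_i+Z_B,\qquad\text{or equivalently}\qquad \overline y_B=S_B/|B|,
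\]
where the $Z_B$ are independent Laplace variables of scale $1/\eps$. The case $\eps=\infty$ is exact aggregation. The learner outputs a function $\hf$, and its risk is $\E\|\hf-f\|_\mu^2$, with $\|\cdot\|_\mu$ the norm of $L^2(\mu)$.

Let $\Phi$ be a known set of at most $N$ \emph{representations} $\phi:\cX\to[0,1]^r$. We take $N\ge n^2$ throughout. Let $\cH^\beta(H)$ be the set of functions $g:[0,1]^r\to[0,1]$ whose partial derivatives of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$. The model is
\begin{equation}\label{eq:model}
f=g\circ\phi\qquad\text{for some unknown }\phi\in\Phi\text{ and }g\in\cH^\beta(1).
\end{equation}
For $\beta\le1$ we assume nothing about $\mu$. For $\beta>1$ we assume that $\phi(x)$ has a density between $1/2$ and $2$ for each $\phi\in\Phi$. We write $R_T(\Phi)$ for the minimax risk over $T$-round learners, and $R_\infty(\Phi)$ when the number of rounds is unrestricted. Set
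\[
K=\max\{k,\lceil\eps^{-2}\rceil\},\qquad m=n/K,\qquad L=\log N,\qquad \bL=L\log^4 n,\qquad \gamma=2\beta/r .
\]
Under exact aggregation, $m=n/k$. The constants $c,C,n_0$ depend only on $\beta$ and $r$ unless stated otherwise, and we assume $n\ge n_0$.

\subsection{Overview of our approach and contributions}

Define the two rates
\begin{align*}
\rho_1(L)&=m^{-\frac{2\beta}{2\beta+r}}+\frac Lm,\\
\rho_2(L)&=\underbrace{n^{-\frac{2\beta}{2\beta+r}}+(n\eps)^{-\frac{2\beta}{\beta+r}}+\Big(\frac kn\Big)^{\frac{2\beta}{r}}}_{\text{learning the link}}
\;+\;\underbrace{\Big(\frac{\sqrt L}{m}\Big)^{\frac{4\beta}{4\beta+r}}+\frac Lm}_{\text{finding the representation}} .
\end{align*}
Let $\Phi_N$ be the \emph{variable selection} class, in which $\cX=([0,1]^r)^N$ and $\phi_j(x)$ is the $j$-th block of $x$.

\begin{thm}\label{thm:main}
Let $k\ge1$ and $\eps\in(0,\infty]$. For every class $\Phi$ with $|\Phi|\le N$,
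\[
R_1(\Phi)\le C\rho_1(\bL),\qquad R_2(\Phi)\le C\rho_2(\bL).
\]
For the variable selection class, even when the features are known to be uniform,
\[
R_1(\Phi_N)\ge c\min\{1,\rho_1(L)\},\qquad R_\infty(\Phi_N)\ge c\min\{1,\rho_2(L)\}.
\]
\end{thm}

For example, take a Lipschitz link, exact aggregation, and $L$ polylogarithmic in $n$. Up to logarithmic factors, the minimax risks are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
 & individual responses & one round & two or more rounds & no loss in rate for\\ \hline
$r=1$ & $n^{-2/3}$ & $(k/n)^{2/3}$ & $n^{-2/3}+(k/n)^{4/5}$ & $k\le n^{1/6}$\\
$r=4$ & $n^{-1/3}$ & $(k/n)^{1/3}$ & $n^{-1/3}+(k/n)^{1/2}$ & $k\le n^{1/3}$
\end{tabular}
\end{center}

The idea behind the upper bound is that \emph{a good bagging can be recognized long before a good predictor can be fitted}. Fitting the means of $D$ cells from $m$ random bags incurs error $D/m$. Choosing the best of $N$ partitions into $D$ cells incurs error only about $(\sqrt{DL}+L)/m$. Once the partition is chosen, bags inside its cells recover the cell means with error $D/n$.

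Our contributions are the following.
\begin{itemize}
\item \textbf{Bag curation without a prior.} In Section~\ref{sec:warmup} we show how to minimize the $k$-means objective of~\citep{priorboost}, evaluated at the true and unknown mean responses, over any family of candidate partitions, using only random bags.
\item \textbf{A two-round algorithm.} In Section~\ref{sec:algorithm} we present \Alg, which attains $\rho_2(\bL)$ for every $\Phi$ and tolerates misspecification.
\item \textbf{Lower bounds for arbitrary curation.} In Section~\ref{sec:lower} we prove that one round cannot improve on $\rho_1(L)$ and that no number of rounds can improve on $\rho_2(L)$.
\item \textbf{Multi-index models.} In Section~\ref{sec:gaussian} we obtain the same exponents for standard Gaussian features and linear representations, already in dimension $d\asymp\log n$.
\item \textbf{Label DP and the bag size.} In Section~\ref{sec:dp} we show that adaptivity can close the whole gap between the local and central models, and we find the range of bag sizes that preserves the non-private rate.
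\end{itemize}

\subsection{Other related work}

Learning from random bags is studied in~\citep{busa23,li,busa25,applebaum}, where the realizable rate $k\log|\mathcal F|/n$ is obtained for a finite class $\mathcal F$. The lower bounds in these papers do not apply to curated bags. Curated bags are studied in~\citep{chen,priorboost,agarwal} for specific losses and estimators. In pooled testing, grouping by a \emph{known} low-dimensional covariate preserves nonparametric rates~\citep{delaigle,wang}, and our second round uses that idea. We are not aware of an earlier lower bound for adaptively curated bags, or of an earlier separation between adaptive bagging and all non-adaptive learners.

The exponent $4\beta/(4\beta+r)$ is Ingster's rate for nonparametric testing~\citep{ingster}, and removing the diagonal of a quadratic statistic is a classical device~\citep{bickel}. With individual responses, it is known in several settings that structure can be assessed faster than the regression function can be estimated. These include variable selection~\citep{comminges}, estimating learnability~\citep{kong}, model selection for bandits~\citep{foster}, and ranking~\citep{pilliat}. In our model with individual responses, this does not improve the prediction risk, which is dominated by the cost of estimation. Under aggregation it determines the prediction risk.

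Interaction is known to change testing rates under local DP~\citep{berrett}. Clusters of similar samples are used for label DP in~\citep{esfandiari}. Nonparametric rates under local and central label DP, for a known representation, appear in~\citep{zhao}.

\section{Warm-up: Choosing among linear models}
\label{sec:warmup}

Fix all features. Let $I$ be a set of $s$ samples, where $n/4\le s\le n$ and $2k$ divides $s$. We identify a function with the vector of its values on $I$ and write $\|u\|_I^2=s^{-1}\sum_{i\in I}u_i^2$. The proofs for this section are in Appendix~\ref{app:warmup}.

\subsection{Paired random bags}

Split $I$ uniformly at random into \emph{groups} of size $2k$, and split each group uniformly at random into two bags of size $k$. If sample $i$ lies in bag $B$, and $B'$ is the other bag of its group, define the \emph{pseudo-response}
\begin{equation}\label{eq:pseudo}
\ty_i=k\,\overline y_B-(k-1)\,\overline y_{B'} .
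\end{equation}
This is the debiased label of~\citep{busa23}, with the partner bag in place of the population mean. Groups of size $2k$ also appear in~\citep{agarwal}.

\begin{lemma}\label{lem:pseudo}
Conditionally on the groups, the blocks $\ty_G$ of different groups $G$ are independent, $\E[\ty]=f$, and the covariance matrix of $\ty$ has operator norm at most $CK$.
\end{lemma}

Projecting $\ty$ on a space of dimension $D$ therefore gives an estimate with variance $O(D/m)$. Comparing such spaces is much cheaper.

\subsection{Estimating the $k$-means objective}

For an orthogonal projection $P$ on $\R^I$, define the score
\begin{equation}\label{eq:score}
\widehat Q(P)=\sum_{i,i'\text{ in different groups}}P_{ii'}\,\ty_i\,\ty_{i'} .
\end{equation}

\begin{thm}\label{thm:select}
Let $P_1,\dots,P_N$ be orthogonal projections of rank at most $D$ that depend only on the features, and let $\hat\jmath$ maximize $\widehat Q(P_j)$. With probability at least $1-C/n$,
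\[
\|f-P_{\hat\jmath}f\|_I^2\le 2\min_{j}\|f-P_jf\|_I^2+C\Big(\frac Dn+\frac{\sqrt{D\bL}+\bL}{m}\Big).
\]
\end{thm}

When $P_j$ averages over the cells of a partition, $s\|f-P_jf\|_I^2$ is the within-cell sum of squares of the true mean responses. This is the objective to which~\citep{priorboost} reduce bag curation, and which \texttt{PriorBoost} approximates by plugging in a fitted model. Theorem~\ref{thm:select} minimizes it without fitting any model.

\section{Algorithm}
\label{sec:algorithm}

We describe the algorithm for $\beta\le1$. The version for $\beta>1$ uses piecewise polynomials and is given in Appendix~\ref{app:smooth}. For a small constant $c_0\le1/4$, let $D=2^{rj_0}$ be the largest power of $2^r$ that is at most
\begin{equation}\label{eq:D}
\min\Big\{n^{\frac1{1+\gamma}},\ (n\eps)^{\frac2{2+\gamma}},\ \frac{c_0n}{k},\ \big(m/\sqrt{\bL}\big)^{\frac2{1+2\gamma}}\Big\}.
\end{equation}
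If this minimum is less than $1$, then $\rho_2(\bL)\ge c$ and we output $\hf=0$. Put $b=\min\{K,\lfloor n/D\rfloor\}$, so that $b\ge k$. Let $I_1,I_2$ be disjoint sets of $s=2k\lfloor n/(4k)\rfloor$ samples each.

Each representation $\phi$ defines a partition of $[0,1]^r$ as follows. Visit the dyadic cubes of side $2^{-j}$ for $j=j_0,j_0-1,\dots,0$. The part of the current cube not yet assigned to a cell becomes a new \emph{cell} if it contains at least $b$ of the points $\phi(x_i)$, $i\in I_2$. The part left at the end is the \emph{remainder}, and it contains fewer than $b$ of these points. Let $V_\phi$ be the space of functions of $\phi(x)$ that are constant on each cell and on the remainder. Its dimension is at most $2D$.

\begin{algorithm}[h]
\caption{\Alg}
\begin{algorithmic}[1]
\STATE \textbf{Round 1:} query paired random bags on $I_1$ and form the pseudo-responses~\eqref{eq:pseudo}
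\STATE For each $\phi\in\Phi$, let $P_\phi$ project on the restriction of $V_\phi$ to $I_1$
\STATE Choose $\hat\phi$ to maximize $\widehat Q(P_\phi)$
\STATE \textbf{Round 2:} in each cell of $\hat\phi$, split the samples of $I_2$ into bags with sizes in $[b,2b)$ and query them
\STATE On each cell, let $\hf$ be the total of its bag sums divided by its number of samples in $I_2$, clipped to $[0,1]$; on the remainder, let $\hf=0$
\STATE \textbf{return} $\hf$
\end{algorithmic}
\end{algorithm}

Up to clipping, the final fit minimizes the event-level squared loss of~\citep{priorboost} over $V_{\hat\phi}$. Each candidate is scored in time nearly linear in $n$. The guarantee does not require the model~\eqref{eq:model} to hold.

\begin{thm}\label{thm:upper}
For every $f:\cX\to[0,1]$, $\phi\in\Phi$, $H\ge1$, and $g\in\cH^\beta(H)$, the output of \Alg\ satisfies
\[
\E\|\hf-f\|_\mu^2\le C\|f-g\circ\phi\|_\mu^2+CH^2\rho_2(\bL).
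\]
A one-round variant, which uses paired random bags on $I_2$ as well, satisfies the same bound with $\rho_1(\bL)$ in place of $\rho_2(\bL)$.
\end{thm}

The proof is in Appendix~\ref{app:algorithm}. Because of the first term, an infinite class of representations can be replaced by a finite cover.

\section{Comparison with all other bagging strategies}
\label{sec:lower}

In this section $\Phi=\Phi_N$ and $\mu$ is uniform. The learner may use any rule to form bags, of any sizes at least $k$, and any estimator. The proofs are in Appendix~\ref{app:lower}. The first result says that curation from the features alone does not improve on random bags.

\begin{thm}\label{thm:one}
Even for binary responses, every one-round learner has worst-case risk at least $c\min\{1,m^{-2\beta/(2\beta+r)}\}$.
\end{thm}

The second says that no amount of adaptivity speeds up the search for the representation.

\begin{thm}\label{thm:many}
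Even for binary responses, every learner, with any number of rounds, has worst-case risk at least
\[
c\min\Big\{1,\ \Big(\frac{\sqrt L}{m}\Big)^{\frac{4\beta}{4\beta+r}}+\frac Lm\Big\}.
\]
\end{thm}

The difficulty is that a learner can always align its bags with some of the representations, and it can redirect them as evidence accumulates. If it aligns them with the true one, aggregation hides almost nothing. Our proof shows that \emph{every} bagging behaves like a random bagging for all but a small fraction of the representations. After truncating the likelihood ratio, this lets us replace the true representation by an independent copy that the learner never sees. For that copy, the second moment of the likelihood ratio can be bounded one bag at a time.

The other terms of $\rho_2$ are needed even when the representation is known. Parts (a) and (b) below are known~\citep{stone,zhao}, and we include short proofs.

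\begin{propo}\label{prop:link}
The following lower bounds hold for the worst-case risk, with any number of rounds.
\begin{enumerate}
\item[(a)] Every algorithm, even with individual responses, has risk at least $c\,n^{-2\beta/(2\beta+r)}$.
\item[(b)] Every $\eps$-label DP algorithm for binary responses has risk at least $c\min\{1,(n\eps)^{-2\beta/(\beta+r)}\}$.
\item[(c)] Every learner whose bags have size at least $k$ has risk at least $c\min\{1,(k/n)^{2\beta/r}\}$.
\item[(d)] Every learner whose bags have size at most $k'$ has risk at least $c\min\{1,(nk'\eps^2)^{-2\beta/(2\beta+r)}\}$.
\end{enumerate}
\end{propo}

Part (b) applies to all our learners, as explained in Section~\ref{sec:dp}. Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper}, \ref{thm:one}, \ref{thm:many} and parts (a)--(c).

\section{Extension to multi-index models}
\label{sec:gaussian}

The class $\Phi_N$ has more features than samples. We next show that this is not the source of the phenomenon. Let $\beta\le1$ and $\eps=\infty$, and consider
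\begin{equation}\label{eq:mim}
y=g(Ux)+e,\qquad x\sim\mathcal N(0,I_d),\qquad e\sim\mathcal N(0,1),
\end{equation}
with $e$ independent of $x$. The matrix $U\in\R^{r\times d}$ satisfies $\|U\|_{\rm op}\le2$, the link $g:\R^r\to[0,1]$ satisfies $|g(z)-g(z')|\le\|z-z'\|^\beta$, and both are unknown. Let $R_T$ be the minimax risk in this model.

\begin{thm}\label{thm:gaussian}
Fix $\delta>0$. Suppose that $k\le n^{1-\delta}$ and $d\ge C_0\log n$ for a large constant $C_0$. With constants that may also depend on $\delta$,
\[
\frac{c\,\rho_1(1)}{\log^2n}\le R_1\le C\rho_1(d\log^5n)\log n,
\qquad
\frac{c\,\rho_2(1)}{\log^2n}\le R_\infty\le R_2\le C\rho_2(d\log^5n)\log n .
\]
In particular, if $d=n^{o(1)}$, then up to factors $n^{o(1)}$,
\[
R_1\approx\Big(\frac kn\Big)^{\frac{2\beta}{2\beta+r}},\qquad
R_T\approx n^{-\frac{2\beta}{2\beta+r}}+\Big(\frac kn\Big)^{\frac{4\beta}{4\beta+r}}+\Big(\frac kn\Big)^{\frac{2\beta}{r}}\quad\text{for every }T\ge2 .
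\]
\end{thm}

The proof is in Appendix~\ref{app:gaussian}. It hides $U$ behind a rapidly oscillating link, a device familiar from computational lower bounds~\citep{song}. The bounds here are information-theoretic.

\section{Differential privacy and the optimal bag size}
\label{sec:dp}

An algorithm is \emph{$\eps$-label DP} if changing one response changes the probability of any output event by a factor of at most $e^\eps$. For responses in $[0,1]$, every learner in our protocol has this property. Indeed, along any fixed transcript the changed sample lies in at most one bag, so at most one Laplace density is shifted, and by at most $1$.

Suppose that privacy is the only constraint, so that $k=1$, and let $\eps\le1$ and $n\eps^2\ge 1$. Then $m\asymp n\eps^2$. By Theorem~\ref{thm:one}, one round cannot beat $(n\eps^2)^{-2\beta/(2\beta+r)}$ with any bag sizes. This is the rate of adding noise to each response separately. By Proposition~\ref{prop:link}(d), singleton bags cannot beat it with any number of rounds. With two rounds and larger bags, the risk is at most a constant times
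\[
n^{-\frac{2\beta}{2\beta+r}}+(n\eps)^{-\frac{2\beta}{\beta+r}}+\Big(\frac{\sqrt{\bL}}{n\eps^2}\Big)^{\frac{4\beta}{4\beta+r}}+\frac{\bL}{n\eps^2}.
\]
By Proposition~\ref{prop:link}(a) and (b), the first two terms are unavoidable even for a trusted curator who holds all responses. Whenever they dominate, two rounds of noisy bag sums are rate-optimal among all label DP algorithms.

Let $D_*=n^{r/(2\beta+r)}$, so that $D_*/n$ is the rate without privacy or aggregation.

\begin{coro}\label{cor:size}
Let $\beta\le1$ and $\eps\le1$, and suppose that all bags must have sizes in $[k,2k)$. If
\[
\eps^{-2}\le k\le\min\Big\{\frac n{D_*},\ \sqrt{D_*/\bL}\Big\},
\]
then \Alg\ has risk $O(D_*/n)$ for every $\Phi$. Conversely, if a learner with any number of rounds has worst-case risk $O(D_*/n)$ on $\Phi_N$, then
\[
\eps^{-2}\lesssim k\lesssim\min\Big\{\frac n{D_*},\ \sqrt{D_*/L}\Big\}.
\]
If that learner uses one round, then $k$ and $1/\eps$ are bounded by constants.
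\end{coro}

Thus the lower end of the optimal range is set by the privacy budget, and for $L=n^{o(1)}$ the upper end grows polynomially with $n$. The experiments of~\citep{priorboost}, in a parametric model, also favor larger bags as $n$ grows. The proof is in Appendix~\ref{app:dp}.

\section*{Conclusion}

When a representation must be learned, adaptive bagging changes the exponent of the minimax risk. One round pays for aggregation at the estimation rate. Two rounds pay for the search at the testing rate, and further rounds gain at most logarithmic factors in the worst case. Our upper and lower bounds differ in having $L\log^4n$ and $L$, and in the Gaussian model we have not determined the dependence on polynomially large $d$. The lower bounds concern the two classes studied here, and a particular class $\Phi$ may be easier. Finally, \Alg\ enumerates $\Phi$, and it is open for which large classes the same rates can be reached efficiently.

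\newpage
\appendix

\section{Missing analysis from Section~\ref{sec:warmup}}
\label{app:warmup}

In this appendix, $\|\cdot\|$ is the unnormalized Euclidean norm. We use the following fact. If $\sigma$ is a uniformly random permutation of a fixed sign vector, then for every $v$,
\begin{equation}\label{eq:slice}
\E\exp\langle v,\sigma-\E\sigma\rangle\le\exp(\|v\|^2).
\end{equation}
To see this, recall that the coordinates of $\sigma$ are negatively associated~\citep{na}. If all entries of $v$ have the same sign, the left side is therefore at most the product of the marginal expectations, which is at most $\exp(\|v\|^2/2)$ by Hoeffding's lemma. For general $v$, separate the positive and negative entries by Cauchy--Schwarz.

\subsection{Proof of Lemma~\ref{lem:pseudo}}

Independence is clear. Given the groups, the other $k-1$ members of $B$ and the $k$ members of $B'$ are each uniform among the other $2k-1$ samples of the group. Their contributions to~\eqref{eq:pseudo} cancel in expectation, so $\E\ty_i=f_i$.

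Let $S,S'$ be the two sums in a group $G$, and let $\sigma_G\in\{\pm1\}^G$ indicate the two bags. Then
\begin{equation}\label{eq:block}
\ty_G=\alpha_G\frac{\mathbf 1}{\sqrt{2k}}+\delta_G\,\sigma_G,\qquad
\alpha_G=\frac{S+S'}{\sqrt{2k}},\qquad \delta_G=\Big(1-\frac1{2k}\Big)(S-S').
\end{equation}
We have $S-S'=\langle\sigma_G,f_G\rangle+\langle\sigma_G,e_G\rangle+Z-Z'$. By~\eqref{eq:slice} and $1/\eps\le\sqrt K$, the variable $\delta_G$ has subexponential norm at most $C\sqrt K$. So does $\alpha_G$, since $0\le f\le1$. Hence
\[
\E\langle v,\ty_G\rangle^2\le2\|v\|^2\,\E\alpha_G^2+2\big(\E\delta_G^4\big)^{1/2}\big(\E\langle v,\sigma_G\rangle^4\big)^{1/2}\le CK\|v\|^2 .\qed
\]

\subsection{Proof of Theorem~\ref{thm:select}}

We may assume $K\le n$, since otherwise the claim is trivial. Write $P_j=A_j+M_j$, where $M_j$ keeps the entries $(i,i')$ that lie in a common group. Then $\widehat Q(P_j)=\ty^\sT A_j\ty$. Both $P_j$ and $M_j$ have eigenvalues in $[0,1]$, so $\|A_j\|_{\rm op}\le1$. Also $\|A_j\|_F^2\le\|P_j\|_F^2\le D$.

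\paragraph{The deleted blocks carry little signal.}
Give each group an independent random sign $\eta_G$, let $\bar\eta$ be the average sign, and put $v_i=\eta_{G(i)}-\bar\eta$, where $G(i)$ is the group of $i$. Since $\|f\|^2\,\E\bar\eta^2\le2k$,
\[
f^\sT M_jf=\E_\eta\big\|P_j\big(f\odot(v+\bar\eta\mathbf 1)\big)\big\|^2\le2\,\E_\eta\|P_j(f\odot v)\|^2+4k ,
\]
where $\odot$ is the entrywise product. For fixed $\eta$ and random groups, $v$ satisfies~\eqref{eq:slice}. Introducing a standard Gaussian vector $\zeta$ as in~\citep{hkz}, we get
\[
\E\exp\big(\tfrac18\|P_j(f\odot v)\|^2\big)=\E\exp\big(\tfrac12\langle f\odot P_j\zeta,v\rangle\big)\le\E\exp\big(\tfrac14\|P_j\zeta\|^2\big)\le2^{D/2}.
\]
Apply Jensen's inequality in $\eta$, Markov's inequality, and a union bound. With probability at least $1-1/n$,
\begin{equation}\label{eq:deleted}
f^\sT M_jf\le C(D+L+k)\qquad\text{for all }j .
\end{equation}
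We now condition on groups for which this holds.

\paragraph{The noise.}
Let $\ty^\circ$ be obtained from~\eqref{eq:block} by clipping every $\alpha_G$ and $\delta_G$ to $[-\tau,\tau]$, where $\tau=C\sqrt K\log n$. Put $f^\circ=\E\ty^\circ$ and $\xi=\ty^\circ-f^\circ$. For $C$ large enough, the subexponential tails give $\PP(\ty^\circ\ne\ty)\le1/n$ and $\|f^\circ-f\|\le1$.

The blocks $\xi_G$ are independent and centered. Since $|\langle u,\ty_G^\circ\rangle|\le\tau(\|u\|+|\langle u,\sigma_G\rangle|)$, they are subgaussian with norm at most $C\tau$. Therefore
\begin{equation}\label{eq:subg}
\E\exp\langle u,\xi\rangle\le\exp(C\tau^2\|u\|^2)\qquad\text{for all }u\in\R^I .
\end{equation}
We bound $\xi^\sT A_j\xi$ as in the proof of the Hanson--Wright inequality~\citep[Section 6.2]{vershynin}. Let $\mathcal S$ be the union of a uniformly random set of groups. The diagonal blocks of $A_j$ vanish, so $\xi^\sT A_j\xi=4\,\E_{\mathcal S}[\xi_{\mathcal S}^\sT A_j\xi_{\mathcal S^c}]$. For fixed $\mathcal S$, the vectors $\xi_{\mathcal S}$ and $\xi_{\mathcal S^c}$ are independent. By~\eqref{eq:subg}, replacing them in turn by Gaussian vectors with covariance $2C\tau^2I$ can only increase the moment generating function. With Jensen's inequality in $\mathcal S$, this gives
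\[
\E\exp(\lambda\,\xi^\sT A_j\xi)\le\exp(C\lambda^2\tau^4D)\qquad\text{for }|\lambda|\le c/\tau^2 .
\]
So, with probability at least $1-1/n$, we have $|\xi^\sT A_j\xi|\le C\tau^2(\sqrt{DL}+L)$ for all $j$.

\paragraph{Comparing the scores.}
Put $d_j=\|f^\circ-P_jf^\circ\|$ and $w_j^2=(f^\circ)^\sT M_jf^\circ$. Then $\|M_jf^\circ\|\le w_j$, and $w_j^2\le C(D+L+k)$ by~\eqref{eq:deleted}. The quantity $Q_0=\|f^\circ\|^2+2\langle f^\circ,\xi\rangle$ does not depend on $j$. When $\ty=\ty^\circ$,
\[
\widehat Q(P_j)-Q_0=-d_j^2-w_j^2-2\big\langle f^\circ-P_jf^\circ+M_jf^\circ,\ \xi\big\rangle+\xi^\sT A_j\xi .
\]
By~\eqref{eq:subg}, with probability at least $1-1/n$ the inner product is at most $C\tau\sqrt L\,(d_j+w_j)$ in absolute value for all $j$. On the intersection of these events,
\[
|\widehat Q(P_j)-Q_0+d_j^2|\le\tfrac14d_j^2+\mathcal E,\qquad \mathcal E=CD+CK\big(\sqrt{D\bL}+\bL\big).
\]
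Hence $d_{\hat\jmath}^2\le\frac53\min_jd_j^2+\frac83\mathcal E$. Finally, $d_j$ differs from $\|f-P_jf\|$ by at most $1$. Dividing by $s\ge n/4$ proves the theorem.\qed

\section{Missing analysis from Section~\ref{sec:algorithm}}
\label{app:algorithm}

We first record a standard consequence of localization~\citep{bbm}.

\begin{lemma}\label{lem:norms}
Let $t\ge\log n$. Fix at most $e^t$ linear spaces of bounded functions, each of dimension at most $t$. With probability at least $1-2/n$, every $u$ in these spaces with $\|u\|_\infty\le1$ satisfies
\[
\big|\|u\|_I^2-\|u\|_\mu^2\big|\le\tfrac12\|u\|_\mu^2+Ct/n\qquad\text{for }I\in\{I_1,I_2\}.
\]
\end{lemma}

\begin{proof}
Fix one space and one set $I$. Let $\Xi$ be the supremum of the left side over $\|u\|_\infty\le1$ and $\|u\|_\mu\le\delta$. Symmetrization, contraction, and Cauchy--Schwarz in an orthonormal basis give $\E\Xi\le C\delta\sqrt{t/n}$. Each $u^2$ is bounded by $1$ and has variance at most $\delta^2$. Talagrand's inequality therefore gives $\Xi\le C(\delta\sqrt{t/n}+t/n)$ with probability at least $1-e^{-2t}$. This is at most $\delta^2/2$ when $\delta^2$ is a large multiple of $t/n$. A function with $\|u\|_\mu>\delta$ is handled by scaling it down to norm $\delta$. A union bound completes the proof.
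\end{proof}

Put
\[
\Delta=\frac Dn+\frac{D^2}{n^2\eps^2}+\frac{\sqrt{D\bL}}{m}+\frac{\bL}m .
\]
By~\eqref{eq:D}, each of the first three terms is at most $D^{-\gamma}$, and $D^{-\gamma}\le C\rho_2(\bL)$. For the two-round bound it is thus enough to prove
\begin{equation}\label{eq:goal}
\E\|\hf-f\|_\mu^2\le C\|f-g\circ\phi\|_\mu^2+CH^2(D^{-\gamma}+\Delta).
\end{equation}
The loss is at most $1$, so events of probability $C/n$ can be ignored.

\subsection{Proof of Theorem~\ref{thm:upper} for $\beta\le1$}

There are fewer than $2D$ dyadic cubes of side at least $2^{-j_0}$, and a partition is determined by the set of cubes that produce a cell. All the spaces used by the algorithm therefore belong to a fixed family of at most $N2^{2D}$ spaces. Add $f$ to each of them and apply Lemma~\ref{lem:norms} with $t=C(D+L)$. For every $[0,1]$-valued $u$ in one of these spaces, each of
\begin{equation}\label{eq:three}
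\|u-f\|_\mu^2,\qquad\|u-f\|_{I_1}^2,\qquad\|u-f\|_{I_2}^2
\end{equation}
is then at most $3$ times any other, plus $C\Delta$.

\paragraph{Approximation.}
Define $u_0\in V_\phi$ on each cell as the value of $g$ at the center of the cube that produced it, and as $0$ on the remainder. A cell produced at a level $j<j_0$ contains fewer than $2^rb$ samples of $I_2$, because each child cube leaves fewer than $b$ unassigned. There are at most $2^{rj}$ such cells, so
\[
\|g\circ\phi-u_0\|_{I_2}^2\le CH^2\Big(D^{-\gamma}+\frac bn\sum_{j<j_0}2^{(r-2\beta)j}\Big)+\frac bs\le CH^2\Big(D^{-\gamma}+\frac{\log n}{m}\Big).
\]
In the last step we used $b\le n/D$ if $r>2\beta$, and $b\le K$ otherwise. Thus $\mathcal A=\|f-u_0\|_{I_2}^2$ has expectation at most the right side of~\eqref{eq:goal}.

\paragraph{Round 1.}
By~\eqref{eq:three}, $\|f-u_0\|_{I_1}^2\le C(\mathcal A+\Delta)$. Let $u_1\in V_{\hat\phi}$ be a best approximation of $f$ on $I_1$. It consists of averages of $f$, so we can take it $[0,1]$-valued. Theorem~\ref{thm:select}, applied conditionally on all features, and~\eqref{eq:three} give
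\begin{equation}\label{eq:u1}
\|f-u_1\|_{I_2}^2+\|f-u_1\|_\mu^2\le C(\mathcal A+\Delta).
\end{equation}

\paragraph{Round 2.}
Condition on the features and on round 1. A cell with $n'$ samples of $I_2$ contains at most $n'/b$ bags. Before clipping, its estimate is unbiased for the average of $f$ over these samples and has variance at most $(1+2/(b\eps^2))/n'$. Clipping cannot increase the error. So the conditional expectation of $\|\hf-f\|_{I_2}^2$ is at most
\[
\|f-u_1\|_{I_2}^2+\frac bs+\frac{2D}{s}\Big(1+\frac2{b\eps^2}\Big)\le C(\mathcal A+\Delta),
\]
where we used $1/(b\eps^2)\le1+2D/(n\eps^2)$. One more application of~\eqref{eq:three} gives~\eqref{eq:goal}.\qed

\subsection{The algorithm and the proof for $\beta>1$}
\label{app:smooth}

Split $[0,1]^r$ into $D$ equal cubes. Let $V_\phi$ consist of the functions of $\phi(x)$ that are polynomials of degree less than $\beta$ on each cube. Its dimension is at most $CD$. Split each cube into $M^r$ equal subcubes. By equivalence of norms on polynomials, we can choose $M=M(\beta,r)$ so that the oscillation of such a polynomial on a subcube is at most half of its sup norm on the cube. Take $c_0=1/(16M^r)$.

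The algorithm first discards a representation unless every subcube contains between $\frac14$ and $4$ times $s/(DM^r)$ samples of $I_1$, and likewise of $I_2$. If none is left, it outputs $0$. It selects $\hat\phi$ among the rest as before. In round 2, the samples of $I_2$ in each subcube form one bag, whose size is at least $k$ by the choice of $c_0$. Let $\Pi$ denote averaging over these bags, and let $\overline y\in\R^{I_2}$ give each sample the released mean of its bag. The output is a minimizer $\hat u$ of $\|\overline y-\Pi u\|_{I_2}$ over $V_{\hat\phi}$, clipped to $[0,1]$.

By Chernoff's bound, the comparator $\phi$ is discarded with probability at most $CDe^{-cn/D}\le C/n$. Consider a representation that is kept, and a function $u$ in its space. On a subcube where $|u|$ attains its maximum over the cube, $u$ has constant sign and is at least half of that maximum in absolute value. Hence, on each cube, the sup norm of $u$ is comparable to the root mean square of $u$ over $I_1$ and to that of $\Pi u$ over $I_2$. This has two consequences. First, the best approximation $u_1\in V_{\hat\phi}$ of $f$ on $I_1$ satisfies $\|u_1\|_\infty\le C$. Second, by the upper bound on the density, $\|u\|_\mu\le C\|\Pi u\|_{I_2}$ for all $u\in V_{\hat\phi}$.

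Taylor's theorem gives $u_0\in V_\phi$ with $\|u_0-g\circ\phi\|_\infty^2\le CH^2D^{-\gamma}$. With $\mathcal A=\|f-u_0\|_{I_1}^2$, Theorem~\ref{thm:select} and Lemma~\ref{lem:norms} give~\eqref{eq:u1} again. Since $\Pi\hat u$ is the projection of $\overline y$ on $\Pi V_{\hat\phi}$,
\[
\|\hat u-u_1\|_\mu\le C\|\overline y-\Pi u_1\|_{I_2}\le C\|\overline y-\Pi f\|_{I_2}+C\|f-u_1\|_{I_2}.
\]
All bags have size of order $n/D$, so the conditional expectation of $\|\overline y-\Pi f\|_{I_2}^2$ is at most $C\Delta$. This proves~\eqref{eq:goal}.\qed

\subsection{The one-round variant}

Replace~\eqref{eq:D} by $\min\{m^{1/(1+\gamma)},c_0n/k\}$. Query independent paired random bags on $I_1$ and $I_2$ in a single round, and select $\hat\phi$ as before. Project the pseudo-responses of $I_2$ on $V_{\hat\phi}$ and clip to $[0,1]$. Given the features, these pseudo-responses are independent of $\hat\phi$. By Lemma~\ref{lem:pseudo}, the projection $\hat u$ satisfies $\E\|\hat u-f\|_{I_2}^2\le\|f-u_1\|_{I_2}^2+CD/m$, conditionally on the features and on the data from $I_1$. The other steps are unchanged, with $\Delta=(D+\sqrt{D\bL}+\bL)/m$. Since $D^{-\gamma}+\Delta\le C\rho_1(\bL)$, the claim follows.\qed

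\section{Missing analysis from Section~\ref{sec:lower}}
\label{app:lower}

\subsection{The hard instances}

Fix a smooth nonzero function $\chi$ supported in the open unit cube, with $|\chi|\le1$ and $\int\chi=0$, and let $\nu=\int\chi^2$. Let $D$ be the $r$-th power of an integer. Split $[0,1]^r$ into $D$ equal cubes, and let $\chi_1,\dots,\chi_D$ be the copies of $\chi$ obtained by mapping the unit cube onto them. For $\omega\in[-1,1]^D$, put
\[
g_\omega=\frac12+a\sum_{p=1}^D\omega_p\chi_p .
\]
These functions lie in $\cH^\beta(1)$ if $a^2\le cD^{-\gamma}$. We always assume this, and also $a\le1/4$. Suppose that $f=g_\omega\circ\phi_J$, and let $\hat\omega$ be the coefficient vector of the projection of $\hf$ on the functions $a\chi_p\circ\phi_J$. Then
\begin{equation}\label{eq:bessel}
\|\hf-f\|_\mu^2\ge\frac{\nu a^2}{D}\|\hat\omega-\omega\|^2 .
\end{equation}

For Theorems~\ref{thm:one} and~\ref{thm:many}, we draw $J\in[N]$ and $\omega\in\{\pm1\}^D$ uniformly, and the responses are Bernoulli with mean $f(x_i)$. Since we bound a Bayes risk, we may assume that the learner is deterministic. We call $z^j=(\phi_j(x_i))_{i\in[n]}$ the $j$-th \emph{column}. The columns are i.i.d., and $z$ denotes a further column, independent of everything else. A \emph{bagging} $\cB$ is a sequence of disjoint bags of size at least $k$. There are at most $(n+1)^n$ baggings.

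\begin{lemma}\label{lem:generic}
If $F(\cB,z)\in[0,1]$, then
\[
\E\max_{\cB}\Big[\E_zF(\cB,z)-\frac1N\sum_{j=1}^NF(\cB,z^j)\Big]\le N^{-1/5}.
\]
\end{lemma}

\begin{proof}
By Hoeffding's lemma and the maximal inequality for subgaussian variables, the left side is at most $\sqrt{n\log(n+1)/(2N)}$. Now use $N\ge n^2$ and $n\ge n_0$.
\end{proof}

Let $\PP_0$ be the null model, in which the responses are fair coins independent of the features, and put $\sigma_i=2y_i-1$. A \emph{transcript} $\trn=(B_1,S_1,B_2,S_2,\dots)$ lists the bags and their released sums. For a column $z$, define
\[
\Lambda_\omega(\trn,z)=\prod_\ell\Lambda_{\omega,\ell},\qquad
\Lambda_{\omega,\ell}=\E_0\Big[\prod_{i\in B_\ell}\big(1+(2g_\omega(z_i)-1)\sigma_i\big)\ \Big|\ S_{B_\ell}=S_\ell\Big],
\]
where $B_\ell$ and $z$ are treated as fixed inside the expectation. The bags are disjoint, and each is determined by the features and the earlier sums. Hence, given the features, $\Lambda_\omega(\trn,z^j)$ is the likelihood ratio of the transcript under $g_\omega\circ\phi_j$ against $\PP_0$. Since $\int\chi=0$, we have $\E_z\Lambda_\omega(\trn,z)=1$ for every $\trn$.

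\begin{lemma}\label{lem:second}
There is an absolute constant $C_1$ such that every learner, with any number of rounds, satisfies
\[
\E_0\E_z\big[\Lambda_\omega(\trn,z)\Lambda_{\omega'}(\trn,z)\big]\le\exp(C_1m|\theta|),\qquad\theta=\frac{4\nu a^2}{D}\langle\omega,\omega'\rangle .
\]
\end{lemma}

\begin{proof}
The functions $2g_\omega-1$ and $2g_{\omega'}-1$ have mean zero and inner product $\theta$, with $|\theta|\le1/4$. The coordinates of $z$ are independent. Writing $\sigma^A=\prod_{i\in A}\sigma_i$, we get
\[
\E_z[\Lambda_\omega\Lambda_{\omega'}]=\prod_\ell\zeta_\ell,\qquad
\zeta_\ell=\E_z[\Lambda_{\omega,\ell}\Lambda_{\omega',\ell}]=\sum_{A\subseteq B_\ell}\theta^{|A|}\,\E_0[\sigma^A\mid S_{B_\ell}=S_\ell]^2\ \ge0 .
\]
Fix a bag $B$ and let $Y=\sum_{i\in B}y_i$. For $|A|=q\ge1$, symmetry shows that $\E_0[\sigma^A\mid Y]$ is the average of $\sigma^{A'}$ over all $q$-subsets $A'$ of $B$. These products are orthonormal. So $\E_0[\sigma^A\mid Y]=\binom{|B|}{q}^{-1/2}\psi_q(Y)$, where $\psi_q(Y)$ has mean $0$ and variance $1$. The factor $\zeta$ of this bag therefore has expectation
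\[
1+\sum_{q\ge1}\theta^q\lambda_q,\qquad\lambda_q=\E_0\big[\E_0[\psi_q(Y)\mid Y+Z_B]^2\big]\le1 .
\]
We claim that also $\lambda_q\le C\eps^2|B|$. We may assume $\eps^2|B|\le1$. Let $\mathsf p_Y$ be the Laplace density centered at $Y$, let $\bar{\mathsf p}=\E_0\mathsf p_Y$, and let $Y'$ be an independent copy of $Y$. Then
\[
\E_0[\psi_q(Y)\mid Y+Z_B=t]=\E_0\big[\psi_q(Y)\big(\mathsf p_Y(t)/\bar{\mathsf p}(t)-1\big)\big].
\]
By Cauchy--Schwarz and the convexity of the $\chi^2$-divergence,
\[
\lambda_q\le\E_0\,\chi^2(\mathsf p_Y\|\bar{\mathsf p})\le\E_0\,\chi^2(\mathsf p_Y\|\mathsf p_{Y'})\le\E_0\big(e^{\eps|Y-Y'|}-1\big)^2\le C\eps^2|B| .
\]
The last step holds because $Y-Y'$ is subgaussian with variance proxy $|B|/2$. This proves the claim.

Since $|B|\ge k$, the two bounds give $\lambda_q\le C|B|/K$. Under $\PP_0$, the responses in a new bag are independent of the past. So the conditional expectation of $\zeta_\ell$, given the features and the earlier sums, is at most $\exp(C_1|\theta||B_\ell|/K)$. The partial products of $\zeta_\ell\exp(-C_1|\theta||B_\ell|/K)$ thus form a nonnegative supermartingale. The lemma follows from $\sum_\ell|B_\ell|\le n$.
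\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Take $a^2=c\min\{D^{-\gamma},D/m\}$. For a fixed bagging $\cB$ and column $z$, let $\mathsf b(\cB,z)$ be the Bayes risk of estimating $g_\omega$ from the sums over $\cB$, when the responses have means $g_\omega(z_i)$. The constant estimate $1/2$ shows that $\mathsf b(\cB,z)\le\nu a^2$.

We first bound $\E_z\mathsf b(\cB,z)$ from below for a fixed $\cB$. Consider any estimate $\hat\omega$, and the event that its signs differ from $\omega$ in at most $D/4$ places. Under $\PP_0$, the vector $\omega$ is independent of $(z,\trn)$, so this event has probability at most $e^{-D/8}$. By Cauchy--Schwarz and Lemma~\ref{lem:second} with $\omega'=\omega$, its true probability is at most
\[
\exp(2C_1ma^2-D/16)\le e^{-1/32},
\]
if $c$ is small. By~\eqref{eq:bessel}, $\E_z\mathsf b(\cB,z)\ge c'\nu a^2$ for an absolute constant $c'>0$.

A one-round learner chooses $\cB$ from the features, which are independent of $J$. Reveal $J$ to it after this choice. Its Bayes risk is then at least $\E\frac1N\sum_j\mathsf b(\cB,z^j)$, and by Lemma~\ref{lem:generic} this is at least $(c'-N^{-1/5})\nu a^2$. Choosing $D\asymp\max\{1,m^{1/(1+\gamma)}\}$ completes the proof.\qed

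\subsection{Proof of Theorem~\ref{thm:many}}

Let $\Lambda=\E_\omega\Lambda_\omega$. The inner product $\langle\omega,\omega'\rangle$ is a sum of $D$ independent signs, so Lemma~\ref{lem:second} gives
\[
\E_0\E_z\Lambda(\trn,z)^2\le\min\big\{2\exp(8C_1^2m^2a^4/D),\ \exp(4C_1ma^2)\big\}.
\]
For small $c$, this is at most $2N^{1/16}$ under either of the two choices
\begin{align*}
&a^2=c\min\{D^{-\gamma},\sqrt{DL}/m\},&&D\asymp\max\{1,(m/\sqrt L)^{2/(1+2\gamma)}\};\\
&a^2=c\min\{1,L/m\},&&D=1 .
\end{align*}
These choices correspond to the two terms in the theorem. It remains to show that the Bayes risk is at least $c'a^2$ in both cases.

\paragraph{The representation cannot be identified.}
Let $\hat J$ be any function of the features and the transcript, and put $\Lambda^\circ=\min\{\Lambda,N^{1/8}\}$. By a change of measure,
\begin{equation}\label{eq:change}
\PP(\hat J\ne J)=\E_0\frac1N\sum_{j\ne\hat J}\Lambda(\trn,z^j)\ge\E_0\frac1N\sum_{j=1}^N\Lambda^\circ(\trn,z^j)-N^{-7/8}.
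\end{equation}
Under $\PP_0$, draw all responses in advance, together with the Laplace variables to be used for the first bag, the second bag, and so on. These are independent of the columns. Once they are fixed, the transcript is a function of the bagging alone. We can therefore apply Lemma~\ref{lem:generic}, conditionally on them, to $F=N^{-1/8}\Lambda^\circ$. The lemma is uniform over baggings, so it covers the one that the learner produces:
\[
\E_0\frac1N\sum_j\Lambda^\circ(\trn,z^j)\ge\E_0\E_z\Lambda^\circ(\trn,z)-N^{1/8-1/5}.
\]
Since $\Lambda^\circ\ge\Lambda-N^{-1/8}\Lambda^2$ and $\E_z\Lambda=1$, the first term on the right is at least $1-2N^{-1/16}$. Together with~\eqref{eq:change}, this gives $\PP(\hat J\ne J)\ge1/2$ for $n\ge n_0$.

\paragraph{Accurate prediction would identify it.}
Let $\Pi_j$ be the projection in $L^2(\mu)$ on the mean-zero functions of $\phi_j(x)$. These projections are mutually orthogonal. We have $\|\Pi_Jf\|_\mu^2=\nu a^2$ and $\Pi_jf=0$ for $j\ne J$. Let $\hat J$ maximize $\|\Pi_j\hf\|_\mu$. If $\hat J\ne J$, then
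\[
\|\hf-f\|_\mu^2\ge\|\Pi_J\hf-\Pi_Jf\|_\mu^2+\|\Pi_{\hat J}\hf\|_\mu^2\ge\|\Pi_J\hf-\Pi_Jf\|_\mu^2+\|\Pi_J\hf\|_\mu^2\ge\frac{\nu a^2}2 .
\]
The Bayes risk is therefore at least $\nu a^2/4$.\qed

\subsection{Proof of Proposition~\ref{prop:link}}

Part (a) is Theorem~\ref{thm:one} with $k=1$ and $\eps=\infty$, since one round of singletons reveals all responses. For the other parts we fix $J=1$.

For (b) and (d) we use Assouad's lemma~\citep{tsybakov}. Let $\overline{\rm TV}$ be the total variation distance between the laws of the features and output under $\omega$ and under $\omega$ with its $p$-th sign flipped, averaged over $\omega\in\{\pm1\}^D$ and $p\in[D]$. By~\eqref{eq:bessel}, the risk is at least $\frac12\nu a^2(1-\overline{\rm TV})$.

\emph{Part (b).} Under the two parameters, Bernoulli responses can be coupled to differ in at most $2an/D$ places in expectation. Changing one response moves the output law of an $\eps$-label DP algorithm by at most $\eps$ in total variation. So $\overline{\rm TV}\le2\eps an/D$. Take $a^2=c\min\{D^{-\gamma},D^2/(n\eps)^2\}$ and optimize over $D$.

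\emph{Part (d).} Take the noiseless responses $y_i=f(x_i)$. Let $n_{\ell p}$ be the number of samples of bag $\ell$ in cube $p$. Flipping $\omega_p$ shifts $S_\ell$ by at most $2an_{\ell p}$. A Laplace law of scale $1/\eps$ and its shift by $t$ have KL divergence at most $\eps^2t^2/2$. By the chain rule, the sum over $p$ of the divergences from $\omega$ to its $p$-th flip is at most
\[
2\eps^2a^2\,\E_\omega\sum_{\ell,p}n_{\ell p}^2\le2\eps^2a^2k'n ,
\]
where $\E_\omega$ is expectation under the parameter $\omega$. Pinsker's and Jensen's inequalities give $\overline{\rm TV}\le(\eps^2a^2k'n/D)^{1/2}$. Take $a^2=c\min\{D^{-\gamma},D/(nk'\eps^2)\}$ and optimize over $D$.

\emph{Part (c).} We adapt the proof of the van Trees inequality. Take $D\asymp\max\{1,n/k\}$ with $D\ge2n/k$, take $a^2=cD^{-\gamma}$, and let the responses be noiseless. Draw $\omega$ from the density $\mathsf p(\omega)=\prod_p\cos^2(\pi\omega_p/2)$ on $[-1,1]^D$, for which $\E\|\nabla\log\mathsf p\|^2=\pi^2D$.

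Reveal the Laplace noise to the learner. It then observes at most $D/2$ adaptively chosen linear functions of $\omega$. The posterior is $\mathsf p$ restricted to an affine subspace and normalized, and this subspace has dimension at least $D/2$. Let $\Pi$ be the orthogonal projection on its direction. Integration by parts on the subspace gives
\[
\E\big\langle\Pi(\hat\omega-\omega),\nabla\log\mathsf p(\omega)\big\rangle=\E\operatorname{rank}\Pi\ge D/2 .
\]
By Cauchy--Schwarz, $\E\|\hat\omega-\omega\|^2\ge D/(4\pi^2)$. Now apply~\eqref{eq:bessel}.\qed

\section{Missing analysis from Section~\ref{sec:gaussian}}
\label{app:gaussian}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:gaussian}}

Take an $n^{-1/\beta}$-net, in Frobenius norm, of the matrices with $\|U\|_{\rm op}\le2$. Its log-cardinality is at most $Cd\log n$. For $U'$ in the net, define $\phi_{U'}(x)$ by clipping each coordinate of $U'x$ at $\pm C\sqrt{\log n}$ and rescaling to $[0,1]^r$. Let $U'$ be the net point closest to $U$, and let $g'$ be the correspondingly rescaled link. Then $\|f-g'\circ\phi_{U'}\|_\mu^2\le C/n$, and $g'\in\cH^\beta(H)$ with $H^2\le C\log n$. Both upper bounds follow from Theorem~\ref{thm:upper}.\qed

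\subsection{Proof of the lower bounds in Theorem~\ref{thm:gaussian}}

Here $m=n/k\ge n^\delta$. The term $n^{-\gamma/(1+\gamma)}$ is classical~\citep{stone}. The term $m^{-\gamma}$ follows as in Proposition~\ref{prop:link}(c): let $U$ select $r$ coordinates, extend $g_\omega$ by $1/2$, reveal the Gaussian noise, and use that the density of $Ux$ is bounded below on the unit cube. If $r>4\beta$, then $m^{-\gamma}\ge m^{-4\beta/(4\beta+r)}$. The term $1/m$ is never the largest. It remains to prove that the risk is at least $ca^2$, where $a=h^\beta/\log n$, in two cases:
\begin{itemize}
\item one round, with $h=m^{-1/(2\beta+r)}$;
\item any number of rounds, with $r\le4\beta$ and $h=m^{-2/(4\beta+r)}$.
\end{itemize}
In both cases $n^{-C}\le h\le n^{-c}$ and $a^2\ge1/(n\log^2n)$. We may assume that the learner is deterministic and that $\hf$ takes values in $[0,1]$. Let $x_0$ be an independent test point.

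\paragraph{The prior.}
Let $U$ have i.i.d.\ $\mathcal N(0,1/d)$ entries. Let $W$ be an independent centered stationary Gaussian field on $\R^r$ with covariance $\kappa(z)=\E_we^{\mathrm i\langle w,z\rangle}$, where $w$ is uniform on $\{1\le\|w\|\le2\}$. Put $g(z)=\frac12+aW(z/h)$.

The field $W$ is smooth. Apply Gaussian concentration to its supremum and that of its gradient on each unit cube, and take a union bound. With probability at least $1-n^{-3}$, both $|W|$ and $\|\nabla W\|$ are at most $C\sqrt{\log n}$ on the ball of radius $n/h$. On this event, $g$ composed with the projection on the ball of radius $n$ is an admissible link. With probability at least $1-n^{-3}$, we also have $\|U\|_{\rm op}\le2$ and $\|Ux_i\|\le n$ for $0\le i\le n$.

So our prior can be coupled with a prior on the model~\eqref{eq:mim} so that the data and $f(x_0)$ agree except with probability $2n^{-3}$. By Cauchy--Schwarz, the two Bayes risks differ by $O(n^{-3/2})=o(a^2)$. We may therefore work with the Gaussian prior.

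\paragraph{Near-orthogonality.}
Since $d\ge C_0\log n$, with probability $1-o(1)$ we have $|\langle x_i,x_j\rangle/d-\mathbf 1\{i=j\}|\le1/8$ for all $0\le i,j\le n$. We condition on such features. The Gram matrix of any four of them then has eigenvalues at least $d/2$.

Put $\kappa_{ij}=\kappa(U(x_i-x_j)/h)$. For $i<j$ and $i'<j'$, and independent copies $w,w'$,
\[
\E_U[\kappa_{ij}\kappa_{i'j'}]=\E_{w,w'}\exp\Big(-\frac{\|w(x_i-x_j)^\sT+w'(x_{i'}-x_{j'})^\sT\|_F^2}{2dh^2}\Big).
\]
If the two pairs differ, some feature vector has coefficient $\pm w$, so this lies between $0$ and $e^{-1/(4h^2)}$. If they coincide, it is at most $\E\exp(-\|w+w'\|^2/(2h^2))\le Ch^r$. Since $n^2e^{-1/(4h^2)}\le h^r$ for $n\ge n_0$, all coefficients $c_{ij}$ that do not depend on $U$ satisfy
\begin{equation}\label{eq:orth}
\E_U\Big(\sum_{i\ne j}c_{ij}\kappa_{ij}\Big)^2\le Ch^r\sum_{i\ne j}c_{ij}^2 .
\end{equation}

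For bags $B_1,\dots,B_q$, where $q\le m$, let $\bS\in\R^{q\times n}$ be the bagging matrix of~\citep{priorboost}, with $\bS_{\ell i}=|B_\ell|^{-1/2}\mathbf 1\{i\in B_\ell\}$. Its rows are orthonormal. Put
\[
\xi=\bS\big(y-\tfrac12\mathbf 1\big),\qquad\Gamma=a^2\,\bS(\kappa_{ij})_{i,j\in[n]}\bS^\sT=a^2(I+\Psi).
\]
Since $\kappa_{ii}=1$, the matrix $\Psi$ involves only the off-diagonal entries $\kappa_{ij}$. Also $\|\bS^\sT A\bS\|_F=\|A\|_F$. So, for bags and a matrix $A$ that do not depend on $U$, \eqref{eq:orth} gives
\begin{equation}\label{eq:psi}
\E_U\langle\Psi,A\rangle^2\le Ch^r\|A\|_F^2 .
\end{equation}

\paragraph{One round.}
The bags do not depend on $(U,W)$. Reveal $U$ after they are chosen. Then $(f(x_0),\xi)$ is jointly Gaussian, and the posterior variance of $f(x_0)$ is
\[
a^2-v^\sT(I+\Gamma)^{-1}v\ge a^2-\|v\|^2,\qquad v_\ell=\frac{a^2}{\sqrt{|B_\ell|}}\sum_{i\in B_\ell}\kappa_{0i}.
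\]
By~\eqref{eq:orth}, $\E_U\|v\|^2\le Ca^4h^rm=Ca^2/\log^2n$. The Bayes risk is thus $(1-o(1))a^2$.

\paragraph{Any number of rounds.}
Let $\PP_0$ be the model $f\equiv\frac12$. Under $\PP_0$, the transcript is independent of $U$, and $\xi$ consists of the first $q$ terms of an i.i.d.\ standard Gaussian sequence, where $q\le m$ is a stopping time.

For fixed $(U,W)$, the likelihood ratio of a transcript is $\exp(\langle u,\xi\rangle-\frac12\|u\|^2)$ with $u=\bS(f-\frac12\mathbf 1)$, whether or not the bags were chosen adaptively. Integrating over $W$ gives a ratio $\Lambda_U$ with
\begin{align*}
2\log\Lambda_U&=\xi^\sT\Gamma(I+\Gamma)^{-1}\xi-\log\det(I+\Gamma)\ \ge\ \xi^\sT\Gamma\xi-\|\Gamma\xi\|^2-\operatorname{tr}\Gamma\\
&=a^2(\|\xi\|^2-q)+a^2\langle\Psi,\xi\xi^\sT-I\rangle-a^4\|\xi+\Psi\xi\|^2 .
\end{align*}
By optional stopping, $\E_0(\|\xi\|^2-q)^2\le2m$ and $\E_0\|\xi\|^2\le m$. Apply~\eqref{eq:psi} conditionally on the transcript, first to $A=\xi\xi^\sT-I$ and then to each coordinate of $\Psi\xi$. This gives
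\[
\E_0\E_U\langle\Psi,\xi\xi^\sT-I\rangle^2+\E_0\E_U\|\Psi\xi\|^2\le Ch^rm^2 .
\]
Since $r\le4\beta$, we have $m\le h^rm^2$. Moreover $a^4h^rm^2=\log^{-4}n$. The total variation distance between the laws of the transcript under $\PP_0$ and under the prior is therefore at most
\[
\E_0\E_U(1-\Lambda_U)_+\le\E_0\E_U(-\log\Lambda_U)_+\le C/\log^2n .
\]

Consider the event $|\hf(x_0)-\frac12|\le a/4$. If its probability under $\PP_0$ is at most $3/4$, the risk at $f\equiv\frac12$ is at least $a^2/64$. Otherwise its probability under the prior is at least $3/4-o(1)$. Under the prior, $f(x_0)-\frac12\sim\mathcal N(0,a^2)$, so $|f(x_0)-\frac12|\ge a/2$ with probability more than $0.6$. Both events then occur with probability at least $0.35-o(1)$, and on their intersection the error is at least $a/4$. In either case the worst-case risk is at least $ca^2$.\qed

\section{Missing analysis from Section~\ref{sec:dp}}
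\label{app:dp}

\subsection{Proof of Corollary~\ref{cor:size}}

Note that $n=D_*^{1+\gamma}$ and $D_*/n=D_*^{-\gamma}$. If $k\ge\eps^{-2}$, then $K=b=k$, so all bags of \Alg\ have sizes in $[k,2k)$. The assumed range of $k$ gives
\[
\frac kn\le D_*^{-1},\qquad n\eps\ge D_*^{1+\gamma/2},\qquad\frac{\sqrt{\bL}}{m}\le D_*^{-\frac12-\gamma},\qquad\frac{\bL}{m}\le\frac{k^2\bL}{n}\le D_*^{-\gamma}.
\]
Hence every term of $\rho_2(\bL)$ is at most $D_*^{-\gamma}$, and Theorem~\ref{thm:upper} applies.

Conversely, suppose that the risk is $O(D_*^{-\gamma})$. Proposition~\ref{prop:link}(d) with $k'=2k$ gives $k\eps^2\gtrsim1$. Proposition~\ref{prop:link}(c) gives $k\lesssim n/D_*$. Theorem~\ref{thm:many} gives $K\sqrt L/n\lesssim D_*^{-1/2-\gamma}$, that is, $K\lesssim\sqrt{D_*/L}$. For one round, Theorem~\ref{thm:one} gives $m\gtrsim n$, so $K=O(1)$.\qed

\end{document}
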